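# Identifying partially implemented treatment rules when the link functions are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an individualized treatment rule (ITR) is followed for an unrecorded subset of patients, its evaluation requires separating the probability of implementation from the propensity score under usual care. Grolleau, Petit and Porcher proved that this is possible when both functions are logistic and the covariates are continuous. We show that neither link function has to be known. For single-index models with arbitrary continuous increasing links, arbitrary slopes and an arbitrary measurable rule on a connected domain, identification holds if and only if none of three explicit degeneracies occurs. Under an overlap condition on the usual-care index, the error in the two latent functions is bounded by a constant times the error in the observed propensity score, which yields a one-dimensional nonparametric rate of estimation. We extend identification to categorical covariates, including rules based on these alone. For logistic links, we replace the earlier sufficient condition with a necessary and sufficient one. For known links in dimension $d$, we show that the smallest identifying set of covariate values has exactly $2d+2$ points.

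## 1 Introduction

Clinical guidelines and decision support tools often enter practice before their benefit has been measured. Health records then combine prescriptions that followed the rule with prescriptions that were made on other grounds, and they seldom say which is which. Grolleau, Petit and Porcher [1] called this the *partially implemented ITR situation*. They represented the observed propensity score as a mixture of experts, in which a gating network chooses between the known rule and an unknown usual-care expert. Their theorem states that the mixture is identifiable if both networks are logistic, the covariates range over an open set, and each recommendation is made on a set with nonempty interior.

That proof continues the logistic formula analytically from one part of the covariate space to another. It therefore leaves open whether conclusions about the rule rest on the choice of link, for which there is rarely a clinical argument. We distinguish two situations: i) the links are unknown and may be nowhere smooth, and ii) the links are specified. Our main result, Theorem 1, concerns the first situation and lists every case in which identification fails.

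The closest result is the theorem of [1]; parametric mixtures for compliance in trials are treated in [2]. Among patients who share a recommendation, the logistic mixture reduces to a zero-inflated logistic regression. That model is identifiable given an excluded continuous covariate [3], and up to an exchange of its two factors given shared covariates [4,5]. Tomo, Eguchi and Yoneoka [6] recently extended the latter result to mixed continuous and discrete covariates. All these results fix the link. Unknown single-index mixing proportions are handled by Xiang and Yao [7], for Gaussian rather than binary responses. After taking logarithms, our model within one recommendation group is an additive index model, whose identifiability was studied by Yuan [8]. Such results leave the order of the components and an additive constant undetermined, and the effect of an ITR depends on both.

We use two classical ideas. The first is the elimination of ridge functions by directional differentiation [9,10]. The second is that a deterministic rule reveals compliance along its decision boundary, as in regression discontinuity designs [11,12]. We are not aware of an earlier identification result for the present mixture with unknown links.

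Section 2 sets out the model and the estimands. Section 3 gives the results for unknown and then for known links, and Section 4 illustrates them. Proofs are in Appendices A to E.

## 2 Setup and evaluation metrics

We observe covariates $X\in\mathcal X\subset\mathbb R^d$, a treatment $A\in\{0,1\}$ and an outcome $Y$. The rule is a known Borel map $r:\mathcal X\to\{0,1\}$. Let $\pi(x)=\mathbb E[A\mid X=x]$, let $\rho(x)$ be the probability that the rule is implemented, and let $p(x)$ be the propensity score without implementation, written $\pi^{s=0}(x)$ in [1].

### 2.1 A single-index model for treatment prescription

Under the exclusion restriction, exchangeability and overlap assumptions of [1], Lemma 1 of that paper gives

$$\pi(x)=\rho(x)r(x)+\{1-\rho(x)\}p(x).\tag{1}$$

Put $\eta_0=p$, $\eta_1=1-p$ and $D_j=(1-\rho)\eta_j$. Then (1) reads

$$\mathbb P\{A\ne r(X)\mid X=x\}=D_{r(x)}(x).$$

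Since $D_0+D_1=1-\rho$, the pair $(D_0,D_1)$ determines $(\rho,p)$. However, only one member of the pair is observed at each $x$, so some restriction is needed.

We call *link* any continuous, strictly increasing map $\mathbb R\to(0,1)$.

**Assumption 1 (covariates).** The set $\mathcal X$ is open and connected, and $X$ has a density that is bounded away from zero on compact subsets of $\mathcal X$.

**Assumption 2 (single indices).** There are links $F,G$ and vectors $\alpha,\beta\in\mathbb R^d$, possibly zero, such that $\rho(x)=F(\alpha^Tx)$ and $p(x)=G(\beta^Tx)$.

Intercepts and scales are absorbed in the links, so our targets are the functions $\rho$ and $p$. A *candidate* is a pair

$$\tilde\rho(x)=\tilde F(\tilde\alpha^Tx),\qquad \tilde p(x)=\tilde G(\tilde\beta^Tx),$$

where $\tilde\alpha,\tilde\beta$ are nonzero vectors and $\tilde F,\tilde G:\mathbb R\to[0,1]$ are Borel maps, not necessarily monotone. Tildes mark all quantities derived from a candidate. A candidate is *continuous* if $\tilde\rho$ and $\tilde p$ are continuous maps $\mathcal X\to(0,1)$. We say that $(\rho,p)$ is *identified* if every continuous candidate with $\tilde\pi=\pi$ almost everywhere (a.e.) equals $(\rho,p)$ on $\mathcal X$.

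For $\gamma\ne0$ and $O\subset\mathbb R^d$, write $\gamma(O)=\{\gamma^Tx:x\in O\}$. A *$\gamma$-slice* is a set $\{x\in\mathcal X:\gamma^Tx=t\}$. A *$\gamma$-slab* is a set $\{x\in\mathcal X:\gamma^Tx\in I\}$, where $I$ is a nonempty open subinterval of $\gamma(\mathcal X)$.

### 2.2 Estimands of interest

Let $\tau$ be the conditional average treatment effect, which is identified under the causal assumptions of [1]. The Average Rule Effect (ARE) and the Average Implementation Effect (AIE) of that paper are

$$\Delta=\mathbb E[\{r(X)-p(X)\}\tau(X)],\qquad \Lambda=\mathbb E[\{\pi(X)-p(X)\}\tau(X)].\tag{2}$$

Both are identified as soon as $p$ is.

## 3 Identification and inference

### 3.1 Unknown links situation

#### 3.1.1 An exact criterion

**Theorem 1.** *Under Assumptions 1 and 2, $(\rho,p)$ is identified if and only if none of the following holds.*

**(E1)** *The rule is a.e. constant.*

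**(E2)** *For some $\gamma\neq0$, both $\alpha$ and $\beta$ belong to $\mathbb R\gamma$, and the rule is a.e. constant on some $\gamma$-slab.*

**(E3)** *The function $\log(1-\rho)$ is affine on $\mathcal X$, and there are $\gamma\ne0$, $t_0\in\gamma(\mathcal X)$ and $\lambda\ne0$ such that $\beta\in\mathbb R\gamma$, the rule is a.e. equal to $r^\circ(x)=\mathbf 1\{\gamma^Tx>t_0\}$, and*

$$\eta_{r^\circ(x)}(x)<e^{\lambda(\gamma^Tx-t_0)}<\frac1{1-\rho(x)}\qquad\text{for all }x\in\mathcal X.\tag{3}$$

The proof is in Appendix B. When $\mathcal X$ is bounded, (3) holds automatically for small $\lambda$.

Suppose that $F$ is real-analytic, as the logit, probit and complementary log-log links are. Then $\log(1-F)$ is affine on no interval, since it would otherwise be affine, nonconstant and negative on all of $\mathbb R$. This gives the following consequence.

**Corollary 1.** *Under Assumptions 1 and 2, let $\alpha,\beta$ be linearly independent and let $F$ be real-analytic. Then $(\rho,p)$ is identified if and only if $0<\mathbb P\{r(X)=1\}<1$. In that case the ARE and the AIE are identified.*

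Here analyticity is a property of the true gating link only, and the analyst does not need to know it. The candidates remain arbitrary continuous single-index functions, and no covariate has to be excluded from either network.

#### 3.1.2 Stability and estimation

Theorem 1 can draw on information located on the decision boundary, which typically has probability zero. The next assumption yields a quantitative result that does not require the candidates to be continuous.

**Assumption 3 (index overlap).** There are interior points $x_0$ of $\{r=0\}$ and $x_1$ of $\{r=1\}$ with $\beta^Tx_0=\beta^Tx_1$.

In words, some patients who have the same chance of treatment under usual care receive opposite recommendations.

Write $\|\cdot\|$ for the norm of $L^2(\mathbb P_X)$. Call a compact set $K\subset\overline{\mathcal X}$ *admissible* if every $y\in K$ satisfies $\alpha^Ty\in\alpha(\mathcal X)$ or $\beta^Ty\in\beta(\mathcal X)$. Every compact subset of $\mathcal X$ is admissible. If $\mathcal X$ is bounded with $C^1$ boundary and $\alpha,\beta$ are linearly independent, then $\overline{\mathcal X}$ is admissible, because $\alpha$ and $\beta$ cannot both be normal to the boundary at one point.

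**Theorem 2.** *Under Assumptions 1 and 2, suppose that the density of $X$ is bounded, $\alpha,\beta$ are linearly independent, $F,G$ are locally Lipschitz, and $\log(1-F)$ is affine on no interval. Let $K$ be admissible with $\mathbb P(X\in K)>0$.*

*(i) Under Assumption 3, there is $C<\infty$ such that every candidate, continuous or not, satisfies*

$$\|\mathbf 1_K(\tilde\rho-\rho)\|+\|\mathbf 1_K(\tilde p-p)\|\le C\,\|\tilde\pi-\pi\|.\tag{4}$$

*(ii) If $r$ is a.e. a Borel function of $\beta^Tx$, no such $C$ exists.*

The proof is in Appendix C. If the decision boundary has measure zero, failure of Assumption 3 implies that $r(x)=\mathbf 1\{\beta^Tx\in\beta(\operatorname{int}\{r=1\})\}$ a.e. For such rules, Assumption 3 is therefore necessary and sufficient for (4).

Inequality (4) turns any single-index fit of $\pi$ into an estimate of the two networks. Take $\mathcal X$ bounded and $|\alpha|=|\beta|=1$, and put $R=\sup_{x\in\mathcal X}|x|$. Let $\mathcal H$ be a Hölder ball of order $\nu\ge1$ of maps $[-R,R]\to[0,1]$. Form a finite set of candidates from minimal $h$-nets of $\mathcal H$ (in the supremum norm) and of the unit sphere, with $h=n^{-\nu/(2\nu+1)}$. Given $n$ independent observations, let $(\hat\rho,\hat p)$ minimize $\sum_i\{A_i-\tilde\pi(X_i)\}^2$ over this set.

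**Corollary 2.** *Under the conditions of Theorem 2(i), if $\mathcal X$ is bounded with $C^1$ boundary and the restrictions of $F,G$ belong to $\mathcal H$, then*

$$\mathbb E\|\hat\rho-\rho\|^2+\mathbb E\|\hat p-p\|^2=O\big(n^{-2\nu/(2\nu+1)}\big).$$

This is the usual rate of univariate regression, whatever the value of $d$. Substituting $\hat p$ for $p$ in (2) changes each estimand by at most $\|\tau\|\,\|\hat p-p\|$.

#### 3.1.3 Categorical covariates

Now let $\mathcal X=\Omega\times\Xi$, where $\Xi$ is a finite set of strata of positive probability. We suppose that, in each stratum, the continuous covariates $w$ satisfy Assumption 1 on $\Omega$.

**Theorem 3.** *Let*

$$\rho(w,\xi)=F\{\alpha^Tw+a(\xi)\},\qquad p(w,\xi)=G\{\beta^Tw+b(\xi)\},$$

*where $F,G$ are links, $\alpha,\beta$ are linearly independent, and $\alpha(\Omega)=\beta(\Omega)=\mathbb R$. Consider all pairs of this form with arbitrary slopes, arbitrary stratum effects and arbitrary continuous maps $\mathbb R\to(0,1)$ in place of $F,G$. The pair $(\rho,p)$ is identified among them if and only if $0<\mathbb P\{r(X)=1\}<1$.*

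The proof is in Appendix D. The rule may depend on $\xi$ alone, in which case it has no decision boundary.

### 3.2 Known links situation

Fix links $F,G$ and let $\rho(x)=F(\alpha^Tx+a)$ and $p(x)=G(\beta^Tx+b)$, with $\theta=(\alpha,a,\beta,b)\in\mathbb R^{2d+2}$. As in [1], the model is *identifiable* if $\theta\mapsto\pi(\cdot,\theta)$ is injective as a map into functions on $\mathcal X$. Assumption 1 is not imposed here.

**Theorem 4.** *Let (S) be the condition that neither $\{r=0\}$ nor $\{r=1\}$ is contained in an affine hyperplane.*

*(i) If $F=G=\operatorname{expit}$ and $\mathcal X$ has positive Lebesgue measure, the model is identifiable if and only if (S) holds.*

*(ii) If $\mathcal X$ is open and connected, (S) implies identifiability for every pair of links.*

*(iii) For every $d\geq1$, there are a set $\mathcal X$ of $2d+2$ points and a rule for which the model is identifiable for every pair of links. On fewer points, it is identifiable for no rule and no pair of links.*

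The proof is in Appendix E. Part (i) contains the theorem of [1], and its sufficiency half refines their argument. Parts (ii) and (iii) use a sign argument in the spirit of Feliu, Müller and Regensburger [13].

## 4 Illustrative examples

**A risk score.** Let Assumption 1 hold with a bounded density, let the true networks be logistic with linearly independent slopes, and let $r(x)=\mathbf 1\{\gamma^Tx>t_0\}$ with $t_0\in\gamma(\mathcal X)$. By Corollary 1, no other continuous single-index pair explains the observed prescriptions. By Theorem 2, the bound (4) holds exactly when $\gamma$ is not proportional to $\beta$.

**The simulation design of [1].** This design includes two binary covariates, so it falls outside the theorem of that paper. Its continuous covariates range over $\Omega=(0,\infty)^3\times\mathbb R$. In scenarios A and C their slopes are $\alpha=(0,0,0,1)^T$ and $\beta=\pm(-0.5,0.5,0,0)^T$. Theorem 3 shows that both scenarios are identified, even with unknown links and with all covariates offered to both networks.

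**An age threshold.** If age is the only covariate and the rule is a threshold, (E2) holds, so the model with unknown links is not identified. By Theorem 4(ii), specifying the links restores identification. In this example the analysis does rest on the functional form.

## 5 Discussion

In the partially implemented ITR situation, the logistic specification is needed for identification only in the degenerate cases of Theorem 1. Outside these cases, the single-index structure and the fact that $\eta_0+\eta_1=1$ determine both networks.

Our results have limitations. Some structure remains indispensable, since $\tilde\rho=0$ and $\tilde p=\pi$ always solve (1). The necessity half of Theorem 1 refers to a class of candidates that need not be monotone. Theorem 3 requires unbounded indices. The constant in (4) depends on the true model and on the rule. Finally, Corollary 2 concerns a theoretical estimator, and we do not address its computation or $\sqrt n$-inference for the ARE and the AIE.

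## References

1. Grolleau F, Petit F, Porcher R. A comprehensive framework for the evaluation of individual treatment rules from observational data. arXiv:2207.06275.
2. Grolleau F, Béji C, Petit F, Porcher R. Estimating complier average causal effects with mixtures of experts. arXiv:2405.02779.
3. Diop A, Diop A, Dupuy JF. Maximum likelihood estimation in the logistic regression model with a cure fraction. *Electron J Stat.* 2011;5:460–483.
4. Shajarisales N, Spirtes P, Zhang K. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067.
5. Furmańczyk K, Mielniczuk J, Rejchel W, Teisseyre P. Double logistic regression approach to biased positive-unlabeled data. *ECAI*; 2023.
6. Tomo Y, Eguchi S, Yoneoka D. Revisiting zero-inflated logistic regression: sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates. arXiv:2604.20322.
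7. Xiang S, Yao W. Semiparametric mixtures of regressions with single-index for model based clustering. arXiv:1708.04142.
8. Yuan M. On the identifiability of additive index models. *Stat Sin.* 2011;21:1901–1911.
9. Kagan AM, Linnik YV, Rao CR. *Characterization Problems in Mathematical Statistics.* Wiley; 1973.
10. Buhmann MD, Pinkus A. Identifying linear combinations of ridge functions. *Adv Appl Math.* 1999;22:103–118.
11. Hahn J, Todd P, van der Klaauw W. Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica.* 2001;69:201–209.
12. Narita Y, Yata K. Algorithm is experiment: machine learning, market design, and policy eligibility rules. arXiv:2104.12909.
13. Feliu E, Müller S, Regensburger G. Characterizing injectivity of classes of maps via classes of matrices. arXiv:1901.11272.
14. Kolmogorov AN, Tikhomirov VM. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat Nauk.* 1959;14(2):3–86.
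15. Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression.* Springer; 2002.

# Supplementary material

Throughout, $G_0=G$, $G_1=1-G$, $f=\log(1-F)$ and $g_j=\log G_j$, and likewise with tildes. For nonzero vectors, $u\parallel v$ means $\mathbb Ru=\mathbb Rv$. We repeatedly use the fact that, if $u\notin\mathbb Rv$, some vector is orthogonal to $v$ but not to $u$.

## A Preliminary lemmas

The first lemma is classical [9,10].

**Lemma A1.** *Suppose that $h(\gamma^Tx)=\sum_{i=1}^m h_i(\gamma_i^Tx)$ on an open set $O$, where all functions are continuous and $\gamma\notin\mathbb R\gamma_i$ for each $i$. Then $h$ is locally a polynomial of degree less than $m$ on $\gamma(O)$.*

*Proof.* Choose $a_i\perp\gamma_i$ with $\gamma^Ta_i=1$. Applying $\partial_{a_1}\cdots\partial_{a_m}$ in the sense of distributions gives $h^{(m)}=0$ on $\gamma(O)$. ∎

**Lemma A2.** *If two polynomials satisfy $e^{P_0}+e^{P_1}=1$ on an open interval, both are constant.*

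*Proof.* The identity extends to $\mathbb R$ by analyticity, so both polynomials are negative. If one were nonconstant, it would tend to $-\infty$ at $+\infty$. The other would then tend to $0$ and so vanish identically, which is impossible. ∎

**Lemma A3.** *Let $\mathcal X$ be open and connected, and let $u,v$ be linearly independent. A subset of $\mathcal X$ that is both a union of $u$-slices and a union of $v$-slices is empty or equal to $\mathcal X$.*

*Proof.* For $y\in\mathcal X$ and $x$ near $y$, there is $y'\in\mathcal X$ with $u^Ty'=u^Ty$ and $v^Ty'=v^Tx$. The indicator of the subset is therefore locally constant. ∎

**Lemma A4.** *Under Assumptions 1 and 2, take a continuous candidate with $\tilde\pi=\pi$ a.e. Define*

$$O_j=\{x\in\mathcal X:\tilde D_{1-j}(x)\ne D_{1-j}(x)\},\qquad O=O_0\cup O_1,\qquad Z=\mathcal X\setminus O.$$

*Then $O_0,O_1$ are disjoint open sets, $r=j$ a.e. on $O_j$, and $Z=\{\tilde\rho=\rho\}=\{\tilde p=p\}$. Moreover,*

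$$f(\alpha^Tx)+g_j(\beta^Tx)=\tilde f(\tilde\alpha^Tx)+\tilde g_j(\tilde\beta^Tx)\quad\text{on }O_j.\tag{A1}$$

*If $r$ is not a.e. constant, then $Z\neq\emptyset$. If in addition $Z$ is null, then $O_0$ and $O_1$ are both nonempty.*

*Proof.* The sets $O_j$ are open by continuity. Since $\tilde D_r=D_r$ a.e., we have $r=j$ a.e. on $O_j$. The open set $O_0\cap O_1$ is thus null, hence empty. So $\tilde D_j=D_j$ on $O_j$, which is (A1).

On $Z$ both equalities $\tilde D_j=D_j$ hold. Adding them gives $\tilde\rho=\rho$, and then $\tilde p=p$. Conversely, at least one equality $\tilde D_j=D_j$ holds at every point. Hence either of $\tilde\rho(x)=\rho(x)$ and $\tilde p(x)=p(x)$ implies the other, and therefore $x\in Z$.

If $Z=\emptyset$, connectedness gives $\mathcal X=O_j$ for one $j$. If $Z$ is null and $O_{1-j}=\emptyset$, then $O_j$ has full measure. In both cases $r=j$ a.e. ∎

## B Proof of Theorem 1

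### B.1 Each exception prevents identification

Under (E2), let $r=j$ a.e. on the slab defined by $I$. Take a nonzero continuous function $\delta$ of $\gamma^Tx$ with compact support in $I$, and set

$$1-\tilde\rho=(1-\rho)e^{\delta},\qquad \tilde\eta_j=\eta_je^{-\delta}.\tag{B1}$$

For $\delta$ small enough, this is a different continuous candidate with $\tilde\pi=\pi$ a.e.

Under (E3), use (B1) with $\delta(x)=\lambda(\gamma^Tx-t_0)$ and $j=r^\circ(x)$. Then $1-\tilde\rho$ is the exponential of an affine function, so it is a single-index function. Also $\tilde p$ is a function of $\gamma^Tx$, and it is continuous because $\delta$ vanishes at the threshold. Both take values in $(0,1)$ by (3).

Under (E1), let $r=j$ a.e. If $\alpha,\beta$ are linearly dependent, (E2) holds. Otherwise, $1-\tilde\rho=\eta_j$ and $\tilde\eta_j=1-\rho$ define a different continuous candidate with the same $D_j$.

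### B.2 There are no other exceptions

Suppose that (E1) fails and that a continuous candidate different from $(\rho,p)$ has $\tilde\pi=\pi$ a.e. In the notation of Lemma A4, both $O$ and $Z$ are nonempty. We show that (E2) or (E3) holds.

**Case 1: $p$ and $\tilde p$ are functions of a common index $\gamma^Tx$, with $\gamma\ne0$.** Then $\beta\in\mathbb R\gamma$, and $Z=\{\tilde p=p\}$ is a union of $\gamma$-slices. Equation (A1) takes the form

$$\tilde f(\tilde\alpha^Tx)-f(\alpha^Tx)=k_j(\gamma^Tx)\quad\text{on }O_j,\tag{B2}$$

with $k_j$ continuous.

*Case 1a: $\alpha\in\mathbb R\gamma$.* We claim that $\tilde\rho$ is a function of $\gamma^Tx$. This is clear if $\tilde\alpha\parallel\gamma$, so suppose otherwise. By (B2) and Lemma A1, $\tilde\rho$ is locally constant on $O$. For $y\in Z$, the function $\tilde\rho=\rho$ is constant on the $\gamma$-slice through $y$. On that slice $\tilde\alpha^Tx$ takes all values near $\tilde\alpha^Ty$, so $\tilde\rho$ is constant near $y$ as well. Thus $\tilde\rho$ is constant on $\mathcal X$, which proves the claim.

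All four functions $\rho,p,\tilde\rho,\tilde p$ now depend only on $\gamma^Tx$. A nonempty $O_j$ therefore contains a $\gamma$-slab, and (E2) holds.

*Case 1b: $\alpha\notin\mathbb R\gamma$.* If $\tilde\alpha\parallel\alpha$, then $Z=\{\tilde\rho=\rho\}$ is also a union of $\alpha$-slices, contradicting Lemma A3. If $\tilde\alpha\parallel\gamma$, then (B2) and Lemma A1 make $f$ constant on an interval, which is false. So $\alpha,\tilde\alpha,\gamma$ are pairwise nonparallel.

Along any line whose direction is orthogonal to $\tilde\alpha$ but not to $\alpha$, $\tilde\rho$ is constant and $\rho$ is strictly monotone. Such a line meets $Z$ at most once, so $Z$ is null. Hence both $O_j$ are nonempty and $\gamma(O)$ is dense in $\gamma(\mathcal X)$.

Since $O$ is a union of $\gamma$-slices, any point of $\mathcal X$ can be moved into $O$ by a small step orthogonal to $\alpha$ but not to $\gamma$. Thus $\alpha(O)=\alpha(\mathcal X)$, and similarly $\tilde\alpha(O)=\tilde\alpha(\mathcal X)$. By (B2) and Lemma A1, $f$ and $\tilde f$ are locally affine, hence affine, on these two intervals.

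It follows that $\log(1-\rho)$ and $\delta=\log(1-\tilde\rho)-\log(1-\rho)$ are affine on $\mathcal X$. The function $\delta$ is not identically zero and vanishes on a nonempty $\gamma$-slice. Hence $\delta(x)=\lambda(\gamma^Tx-t_0)$ with $\lambda\neq0$ and $t_0\in\gamma(\mathcal X)$.

Now $O_j=\{e^\delta\tilde\eta_{1-j}\ne\eta_{1-j}\}$ is a union of $\gamma$-slices. So $\gamma(O_0)$ and $\gamma(O_1)$ are disjoint nonempty open sets whose union is $\gamma(\mathcal X)\setminus\{t_0\}$, and they must be its two components. After changing the signs of $\gamma,t_0,\lambda$ if necessary, $r=r^\circ$ a.e. Finally, (3) is trivial where $\delta=0$. On $O_j$ it follows from $(1-\rho)e^\delta=1-\tilde\rho<1$ and $\eta_je^{-\delta}=\tilde\eta_j<1$. Thus (E3) holds.

**Case 2: there is no common index.** Then $\beta\ne0$, $\tilde p$ is not constant, and $\tilde\beta\nparallel\beta$. A line whose direction is orthogonal to $\tilde\beta$ but not to $\beta$ meets $Z=\{\tilde p=p\}$ at most once. Therefore $Z$ is null, both $O_j$ are nonempty, and the open sets $T_j=\tilde\beta(O_j)$ cover the interval $\tilde\beta(\mathcal X)$. In particular, $T_0\cap T_1\ne\emptyset$.

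We first show that

$$\tilde\beta\in\mathbb R\alpha\cup\mathbb R\tilde\alpha.\tag{B3}$$

Otherwise, by (A1) and Lemma A1, $\tilde g_j$ is locally polynomial on $T_j$. Since $\tilde G=e^{\tilde g_0}=1-e^{\tilde g_1}$, the map $\tilde G$ is real-analytic on $T_0\cup T_1=\tilde\beta(\mathcal X)$, and so are $\tilde g_0$ and $\tilde g_1$. Each of these two is polynomial on a subinterval, hence on the whole interval. Lemma A2 then makes $\tilde p$ constant, a contradiction.

*Case 2a: $\tilde\alpha\parallel\beta$.* By (B3), $\alpha\ne0$ and $\tilde\beta\parallel\alpha$. Rescale so that $\tilde\alpha=\beta$ and $\tilde\beta=\alpha$. Then (A1) reads $(\tilde g_j-f)(\alpha^Tx)=(g_j-\tilde f)(\beta^Tx)$, so $\tilde g_j-f$ is locally constant on $T_j$. On a small interval in $T_0\cap T_1$ we obtain $1=e^{\tilde g_0}+e^{\tilde g_1}=ce^f$ for a constant $c$. This contradicts the strict monotonicity of $f$.

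*Case 2b: $\tilde\alpha\nparallel\beta$ and $\alpha\in\mathbb R\beta$.* By (B3), $\tilde\beta\parallel\tilde\alpha$. View $D_j$ as a function of $\beta^Tx$. By (A1) and Lemma A1, it is locally constant on $\beta(O_j)$. Since $p=D_0/(D_0+D_1)$ is strictly increasing in $\beta^Tx$, the sets $\beta(O_0)$ and $\beta(O_1)$ are disjoint. The slab defined by an open interval in $\beta(O_0)$ therefore lies in $O_0\cup Z$. So $r=0$ a.e. on it, and (E2) holds.

*Case 2c: $\tilde\alpha\nparallel\beta$ and $\alpha\notin\mathbb R\beta$.* Now $\beta$ is parallel to none of $\alpha,\tilde\alpha,\tilde\beta$. By Lemma A1, $g_j$ is locally polynomial on $\beta(O_j)$. By Lemma A2, the open sets $\beta(O_0)$ and $\beta(O_1)$ are disjoint.

The closures of $O_0$ and $O_1$ cover the connected set $\mathcal X$, so they share a point $y\in\mathcal X$. The number $t_0=\beta^Ty$ lies in the closure of each $\beta(O_j)$, hence in neither of these sets. The $\beta$-slice through $y$ thus lies in $Z$, and $\tilde p=G(t_0)$ on it. Since $\tilde\beta\nparallel\beta$, it follows that $\tilde p=G(t_0)$ on a ball $B\subset\mathcal X$ centered at $y$.

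Consequently $Z\cap B=\{\beta^Tx=t_0\}\cap B$. Each of the two remaining half-balls is connected, so it lies in a single $O_j$, and both values of $j$ occur by the choice of $y$. Define $h(t)=g_j(t)-g_j(t_0)$ on the side of $t_0$ corresponding to $O_j$, and $h(t_0)=0$. By (A1) and continuity,

$$h(\beta^Tx)=\tilde f(\tilde\alpha^Tx)-f(\alpha^Tx)\quad\text{on }B.$$

Lemma A1 shows that $h$ is affine near $t_0$. But $h$ is strictly increasing on one side of $t_0$ and strictly decreasing on the other, because $g_0$ increases and $g_1$ decreases. This contradiction completes the proof. ∎

## C Proof of Theorem 2 and Corollary 2

### C.1 Proof of part (i)

Normalize $\alpha,\beta,\tilde\alpha,\tilde\beta$ to unit length and put $\varepsilon=\|\tilde\pi-\pi\|$. The symbol $\lesssim$ hides constants that do not depend on the candidate. Since the left side of (4) is at most $2$, we may assume that $\varepsilon$ is below any fixed positive threshold. Norms with a subscript refer to Lebesgue measure.

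Choose open balls $B_j$ centered at $x_j$ with $\overline{B_j}\subset\{r=j\}$, and let $t_*=\beta^Tx_0=\beta^Tx_1$. Choose $c>0$ such that $D_j\ge2c$ on $B_j$, and define

$$\bar f=\log\max(1-\tilde F,c),\qquad \bar g_j=\log\max(\tilde G_j,c).$$

At a point of $B_j$ where either truncation is active, $\tilde D_j<c$, so $|\tilde\pi-\pi|>c$. At the other points we use that the logarithm is Lipschitz on $[c^2,1]$. In both cases, the functions

$$R_j(x)=\bar f(\tilde\alpha^Tx)+\bar g_j(\tilde\beta^Tx)-f(\alpha^Tx)-g_j(\beta^Tx),\qquad R_j'(x)=(e^{\bar g_j}-\tilde G_j)(\tilde\beta^Tx)$$

are bounded in absolute value by a constant times $|\tilde\pi-\pi|$. Hence

$$\|R_j\|_{L^2(B_j)}+\|R_j'\|_{L^2(B_j)}\lesssim\varepsilon.\tag{C1}$$

**Step 1: the directions.** Let $U,V$ be the distributions on $B_0\cup B_1$ that equal $\partial_\alpha^2\{f(\alpha^Tx)\}$ and $\partial_\beta^2\{g_j(\beta^Tx)\}$ on $B_j$. They are linearly independent. Indeed, suppose that $\kappa U+\kappa'V=0$. If $\kappa'\ne0$, differentiation in a direction orthogonal to $\alpha$ but not to $\beta$ gives $g_0'''=g_1'''=0$ near $t_*$, contradicting Lemma A2. So $\kappa'=0$, and then $\kappa=0$ because $f$ is affine on no interval.

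Fix two test functions dual to $U,V$. For unit vectors $a\perp\tilde\alpha$ and $b\perp\tilde\beta$,

$$-\partial_a\partial_bR_j=(\alpha^Ta)(\alpha^Tb)\,U+(\beta^Ta)(\beta^Tb)\,V\quad\text{on }B_j.$$

Pairing with the test functions and using (C1) shows that both coefficients are $\lesssim\varepsilon$ in absolute value. Let $s(u,v)$ be the sine of the angle between $\mathbb Ru$ and $\mathbb Rv$, which is a metric on lines. Taking suprema over $a$ and $b$ gives

$$s(\alpha,\tilde\alpha)\,s(\alpha,\tilde\beta)\lesssim\varepsilon,\qquad s(\beta,\tilde\alpha)\,s(\beta,\tilde\beta)\lesssim\varepsilon.$$

Each true line is thus within $O(\sqrt\varepsilon)$ of a candidate line. For small $\varepsilon$ these two candidate lines are different, and the other factor in each product is at least $s(\alpha,\beta)/2$. After changing the signs of the candidate vectors if necessary, we obtain

$$|u-\alpha|+|v-\beta|\lesssim\varepsilon,\qquad\text{where }(u,v)=(\tilde\alpha,\tilde\beta)\text{ or }(u,v)=(\tilde\beta,\tilde\alpha).\tag{C2}$$

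**Step 2: the order and the scale of the factors.** Since $f$ and $g_j$ are locally Lipschitz, we may replace $(\alpha,\beta)$ by $(u,v)$ in $R_j$. This gives

$$\|\phi_j(u^Tx)+\psi_j(v^Tx)\|_{L^2(B_j)}\lesssim\varepsilon,$$

where $(\phi_j,\psi_j)=(\bar f-f,\ \bar g_j-g_j)$ in the first case of (C2), and $(\phi_j,\psi_j)=(\bar g_j-f,\ \bar f-g_j)$ in the second.

Use the coordinates $(u^Tx,v^Tx,\Pi x)$, where $\Pi$ is the orthogonal projection onto $\{\alpha,\beta\}^\perp$. For small $\varepsilon$ their Jacobian is bounded above and away from zero, and the image of $B_j$ contains a fixed box $I_j\times J\times Y_j$. Here $J$ is an interval around $t_*$ that is the same for both $j$. Averaging over $I_j\times Y_j$ yields uniformly bounded numbers $c_j$ with

$$\|\psi_j-c_j\|_{L^2(J)}\lesssim\varepsilon.\tag{C3}$$

In the second case of (C2), $\psi_1-\psi_0=g_0-g_1$ is a fixed nonconstant function, so (C3) is impossible for small $\varepsilon$. The first case therefore holds. Exponentiating in (C3) and using the bound on $R_j'$, we get $\|\tilde G_j-e^{c_j}G_j\|_{L^2(J)}\lesssim\varepsilon$. Because $\tilde G_0+\tilde G_1=G_0+G_1=1$,

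$$\|(1-e^{c_0})G+(1-e^{c_1})(1-G)\|_{L^2(J)}\lesssim\varepsilon.$$

The functions $G$ and $1-G$ are linearly independent on $J$. Hence $|1-e^{c_j}|\lesssim\varepsilon$, and

$$\|\tilde G-G\|_{L^2(J)}\lesssim\varepsilon.\tag{C4}$$

**Step 3: propagation.** The functions $\rho,p,\tilde\rho,\tilde p$ are defined on all of $\mathbb R^d$. Say that $p$ is *controlled at* $y\in\mathbb R^d$ if $\|\tilde p-p\|_{L^2(N)}\lesssim\varepsilon$ on some fixed neighborhood $N$ of $y$, and similarly for $\rho$.

By (C2), $|G(\tilde\beta^Tx)-G(\beta^Tx)|\lesssim\varepsilon$ on bounded sets. Integrating over the hyperplanes orthogonal to $\tilde\beta$, we see that $p$ is controlled at $y$ if and only if $\|\tilde G-G\|_{L^2(J')}\lesssim\varepsilon$ on some fixed interval $J'$ around $\beta^Ty$. Control of $p$ thus depends only on $\beta^Ty$. Likewise, control of $\rho$ depends only on $\alpha^Ty$.

The identities

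$$\tilde D_j-D_j=(\rho-\tilde\rho)\tilde\eta_j+(1-\rho)(\tilde\eta_j-\eta_j)=(\rho-\tilde\rho)\eta_j+(1-\tilde\rho)(\tilde\eta_j-\eta_j)$$

imply that, pointwise on bounded subsets of $\mathcal X$,

$$|\tilde p-p|\lesssim|\tilde\pi-\pi|+|\tilde\rho-\rho|,\qquad|\tilde\rho-\rho|\lesssim|\tilde\pi-\pi|+|\tilde p-p|.\tag{C5}$$

By (C5) and Assumption 1, $p$ and $\rho$ are controlled at the same points of $\mathcal X$. The set of these points is a union of $\alpha$-slices and a union of $\beta$-slices, and it contains $x_0$ by (C4). By Lemma A3, it is $\mathcal X$.

Now let $y\in K$. By admissibility, at least one of $p,\rho$ is controlled at $y$. As the density is bounded, its error on a bounded neighborhood of $y$ is $\lesssim\varepsilon$ in $L^2(\mathbb P_X)$. By (C5), the same holds for the other function. Finitely many such neighborhoods cover $K$, which gives (4). ∎

### C.2 Proof of part (ii)

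Use a version of $r$ that is a function of $\beta^Tx$. For $0<h<1$, consider the candidate

$$\tilde p=(1-h)p+hr,\qquad\tilde\rho=\max\Big\{0,\frac{\rho-h}{1-h}\Big\}.$$

Then $\tilde D_r=\min(1-h,1-\rho)\,\eta_r$, so $\|\tilde\pi-\pi\|\le h\,\mathbb P\{\rho(X)<h\}^{1/2}=o(h)$ as $h\to0$. On the other hand, $\|\mathbf 1_K(\tilde p-p)\|=h\|\mathbf 1_K(r-p)\|$, and the last norm is positive. ∎

### C.3 Proof of Corollary 2

A Hölder ball of order $\nu$ on a compact interval has an $h$-net whose cardinality has logarithm $O(h^{-1/\nu})$ [14]. The number $M$ of candidates therefore satisfies $\log M=O(h^{-1/\nu})$. Since $F,G$ are Lipschitz on $[-R,R]$, some candidate has $\sup|\tilde\pi-\pi|=O(h)$.

For responses and $M$ fixed regression functions with values in $[0,1]$, the least squares choice $\hat\pi$ satisfies

$$\mathbb E\|\hat\pi-\pi\|^2\le2\min\|\tilde\pi-\pi\|^2+C_0(1+\log M)/n$$

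with a universal constant $C_0$ [15, Theorem 7.1]. The right side is $O(n^{-2\nu/(2\nu+1)})$. It remains to apply (4) with $K=\overline{\mathcal X}$. ∎

## D Proof of Theorem 3

If $r=j$ almost surely, exchanging $1-\rho$ and $\eta_j$ gives a different pair with the same $\pi$. Suppose now that $r$ is not almost surely constant, and take a competing pair with $\tilde\pi=\pi$ almost surely. Call a stratum *pure of type $j$* if $r=j$ a.e. on it, and *mixed* if it is of neither type.

In a mixed stratum Theorem 1 applies. Exceptions (E1) and (E2) fail by hypothesis. So does (E3), because $f$ is negative and strictly monotone on $\mathbb R$ and therefore not affine. Hence $\tilde\rho=\rho$ and $\tilde p=p$ in that stratum, which forces $\tilde\alpha\parallel\alpha$ and $\tilde\beta\parallel\beta$.

In a pure stratum $\xi$ of type $j$, continuity gives, on all of $\Omega$,

$$f\{\alpha^Tw+a(\xi)\}+g_j\{\beta^Tw+b(\xi)\}=\tilde f\{\tilde\alpha^Tw+\tilde a(\xi)\}+\tilde g_j\{\tilde\beta^Tw+\tilde b(\xi)\}.\tag{D1}$$

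No polynomial is both negative and strictly monotone on $\mathbb R$. Since $\alpha(\Omega)=\beta(\Omega)=\mathbb R$, Lemma A1 shows that $\alpha$ and $\beta$ both lie in $\mathbb R\tilde\alpha\cup\mathbb R\tilde\beta$.

Whatever the types of the strata, we may thus rescale so that $(\tilde\alpha,\tilde\beta)$ equals $(\alpha,\beta)$ or $(\beta,\alpha)$. Then (D1) equates a function of $\alpha^Tw$ with a function of $\beta^Tw$, and both are constant by Lemma A1.

Suppose first that $(\tilde\alpha,\tilde\beta)=(\beta,\alpha)$. There is no mixed stratum, so there are pure strata $\xi_0,\xi_1$ of types $0$ and $1$. For some $\kappa_0,\kappa_1>0$,

$$1-\tilde F\{t+\tilde a(\xi_j)\}=\kappa_j\,G_j\{t+b(\xi_j)\}\qquad(t\in\mathbb R).$$

This makes $\tilde F$ both strictly decreasing and strictly increasing, which is impossible.

So $(\tilde\alpha,\tilde\beta)=(\alpha,\beta)$. For each stratum there is $\kappa_\xi>0$, equal to $1$ if the stratum is mixed, such that

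$$1-\tilde F\{t+\tilde a(\xi)\}=\kappa_\xi\,[1-F\{t+a(\xi)\}]\qquad(t\in\mathbb R).$$

Letting $t\to-\infty$ and using $F(-\infty)<1$, we see that $\kappa_\xi=\kappa$ does not depend on $\xi$. If some stratum is mixed, then $\kappa=1$. Otherwise there are pure strata $\xi_0,\xi_1$ of types $0$ and $1$, and (D1) gives

$$\kappa\,\tilde G_j\{t+\tilde b(\xi_j)\}=G_j\{t+b(\xi_j)\}\qquad(t\in\mathbb R,\ j=0,1).$$

Letting $t\to-\infty$ and adding the two limits gives $\kappa=1$ again. Hence $\tilde\rho=\rho$ in every stratum, and $\tilde p=p$ follows from (1) and continuity. ∎

## E Proof of Theorem 4

Let $\theta,\tilde\theta$ give the same $\pi$ on $\mathcal X$, and set

$$u(x)=(\tilde\alpha-\alpha)^Tx+\tilde a-a,\qquad v(x)=(\tilde\beta-\beta)^Tx+\tilde b-b.$$

Since $\tilde D_r=D_r$ and the links are strictly increasing,

$$\operatorname{sign}u(x)=\{1-2r(x)\}\operatorname{sign}v(x)\qquad(x\in\mathcal X).\tag{E.1}$$

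Moreover, $u=v=0$ at any point where both $\tilde D_0=D_0$ and $\tilde D_1=D_1$.

*(i)* Assume (S). The two closed sets $\{\tilde D_j=D_j\}$ cover $\mathcal X$, so one of them has positive measure. The zero set of a nonzero real-analytic function on $\mathbb R^d$ is null, so $\tilde D_j=D_j$ everywhere for this $j$. Both equalities then hold on $\{r=1-j\}$. By (S), the affine functions $u,v$ vanish identically.

Conversely, suppose that $\{r=0\}\subset\{\ell=0\}$ for a nonconstant affine function $\ell$. The pairs of linear predictors $(\ell,0)$ and $(0,\ell)$ give the same $D_1$ everywhere and the same $D_0$ on $\{\ell=0\}$. If instead $\{r=1\}\subset\{\ell=0\}$, use $(\ell,0)$ and $(0,-\ell)$.

*(ii)* By connectedness, some $y\in\mathcal X$ lies in the closures of both $\{r=0\}$ and $\{r=1\}$. Both equalities hold at $y$ by continuity, so $u(y)=v(y)=0$. Suppose that $u\not\equiv0$. By (E.1), $v$ vanishes on $\mathcal X\cap\{u=0\}$ and nowhere else in $\mathcal X$, so $v=cu$ with $c\ne0$. Then (E.1) shows that $r$ is constant off the hyperplane $\{u=0\}$, contradicting (S). Hence $u\equiv0$, and $v\equiv0$ by (E.1).

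*(iii)* For $d\ge2$, let $\{r=0\}$ be the vertex set of a regular simplex centered at the origin, and let $\{r=1\}$ be its negative. These two sets are disjoint. The polynomial $Q=uv$ has degree at most two, and its linear part sums to zero over each set. Therefore

$$\sum_{r(x)=0}Q(x)=\sum_{r(x)=1}Q(x).$$

For $d=1$, take $\{r=0\}=\{0,2\}$ and $\{r=1\}=\{1,3\}$, and use instead the identity $Q(0)+3Q(2)=3Q(1)+Q(3)$.

By (E.1), all terms on the left are nonnegative and all terms on the right are nonpositive. So $Q=0$ on $\mathcal X$. As $u$ and $v$ have the same zeros there, both vanish on $\mathcal X$, which affinely spans $\mathbb R^d$. Thus $\tilde\theta=\theta$.

Finally, identifiability on $m<2d+2$ points would give a continuous injection $\mathbb R^{2d+2}\to\mathbb R^m$, which is impossible by invariance of domain. ∎
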